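# Order-Optimal Information Leakage of Zero-Order Nash Equilibrium Seeking in Strongly Monotone n-Cluster Games

Claude

*Autonomous unpublished manuscript*

Abstract— **Agents with zero-order information learn about their costs by playing, and a play cannot be encrypted. This paper determines how much the plays must reveal about the cost functions beyond the Nash equilibrium itself. We consider the worst case over n-cluster games with $N$ agents, actions in $[-1,1]$, and a strongly monotone Lipschitz pseudo-gradient with a fixed condition number of at least 5. Let $\varepsilon$ be a small root-mean-square accuracy, let $K=\ln(1/\varepsilon)$, and let the number of plays $T$ be at least a constant multiple of $NK$. For $N\ge3$, the least leakage attainable with a trusted mediator is of order $NK(K/T)^{2/N}$. If the clusters share no private channel or secret, and none contains more than two thirds of the agents, it is of order $NK$ however large $T$ is. A fully distributed gradient play attains the latter order with $O(NK)$ plays.**

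## I. Introduction

In an n-cluster game, agents cooperate inside their clusters while the clusters compete. Equilibrium seeking from cost values alone was studied for such games in [2], [3]. Tatarenko [1] made the procedure fully distributed: agents exchange only scalar cost values with their cluster mates, and they need no knowledge of the actions, action sets or cost functions of others.

One reason to want such a procedure is that cost functions are confidential. However, an algorithm that does not need this information may still disclose it. A zero-order query is an action taken in a market or a physical network, where outsiders and rivals can notice it. A convergent algorithm necessarily shows them the equilibrium. We ask how much more it has to show.

Privacy in distributed optimization and games is usually pursued by encrypting messages [4] or perturbing them [5], [6]. Limits of message perturbation are proved in [7]. Our question remains when all messages are perfectly hidden. Private sequential learning [8], [9] has the same observer as ours, who sees the queries but not the answers. Its goal is the complementary one of hiding the solution. We measure the information revealed in addition to the solution, a notion introduced for two-party protocols in [10]. To our knowledge, it has not been determined for zero-order equilibrium seeking, even with a single cluster.

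Our contribution, under the assumptions of Section II, for small $\varepsilon$ and $T\ge CN\ln(1/\varepsilon)$, is as follows.

- For $N\ge 3$, the least worst-case leakage over all adaptive randomized algorithms is
$$\Theta\left(N\ln\frac1\varepsilon\cdot\Big(\frac{\ln(1/\varepsilon)}{T}\Big)^{2/N}\right),$$
with constants depending only on the condition number (Theorem 1). Thus, no finite number of plays gives zero leakage. With at most $2^N\ln(1/\varepsilon)$ plays, the leakage has the same order as the number of digits describing the equilibrium.
- If the clusters have no private channel or shared secret, as in [1], and none has more than $2N/3$ agents, extra plays do not improve the order. The least leakage is then $\Theta(N\ln(1/\varepsilon))$, and a fully distributed algorithm attains it (Theorem 2).

The first lower bound uses nested perturbations of a quadratic function. A construction of this kind is used in [14] to show that well-conditioned minimization needs order $N\ln(1/\varepsilon)$ exact values. The new step is Lemma 3, which relates the observer's posterior to the gaps between the plays. The second lower bound embeds Kushilevitz's non-decomposable matrix [11] into best-response curves. It then uses a stopping argument in the spirit of [12] and a direct-sum argument in the spirit of [13].

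**Notations.** We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms on $\mathbb R^N$, and $|x|=\|x\|/\sqrt N$. Balls and distances refer to $|\cdot|$. A ball of radius $r$ has volume at most $(\sqrt{2\pi e}\,r)^N\le(5r)^N$. The projection onto $\Omega$ is $\mathcal P_\Omega$. Mutual information $I$ and relative entropy $\mathrm{KL}$ are measured in nats. Throughout, $K=\ln(1/\varepsilon)$. The positive constants $c,C$ may change from line to line. They are absolute in the lower bounds and depend only on $L/\nu$ in the upper bounds.

## II. Nash Equilibrium Seeking with Observed Plays

The agents $1,\dots,N$ are partitioned into $n\ge1$ clusters. Agent $j$ chooses $x_j$ and has a measurable local cost depending on the joint action $x$. The cost $J_i$ of cluster $i$ is the average of its local costs. The pseudo-gradient $F$ has coordinates $F_j=\partial J_i/\partial x_j$, where $i$ is the cluster of $j$.

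**Assumption 1.** *The joint action set is $\Omega=[-1,1]^N$. Each $J_i$ is continuously differentiable in the actions of cluster $i$.*

**Assumption 2.** *For all $x,x'\in\Omega$,*
$$\langle F(x)-F(x'),x-x'\rangle\ge\nu\|x-x'\|^2,\qquad \|F(x)-F(x')\|\le L\|x-x'\|.$$
*The constants $\nu>0$ and $L\ge5\nu$ are known.*

Every such game $\Gamma$ has a unique Nash equilibrium $x^*=x^*(\Gamma)$.

An *algorithm* makes plays $y_1,\dots,y_T\in\Omega$. Each play is a measurable function of a secret random seed and of all local cost values at the earlier plays. This allows a trusted mediator with unlimited computing power and private channels to all agents.

An algorithm is *separated* if the clusters have independent secret seeds, and each cluster chooses its actions from its own seed, its own past cost values and the earlier joint plays. The procedure of [1] is separated.

An algorithm is *$\varepsilon$-accurate* if $\mathbb P\{|y_T-x^*|\le\varepsilon\}\ge3/4$ in every game satisfying Assumptions 1–2. Let $Y_t=(y_1,\dots,y_t)$, with $Y_0$ empty. The observer sees only $Y_T$. The *leakage* of the algorithm is
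$$\mathcal L=\sup I\big(\Gamma;Y_T\mid x^*(\Gamma)\big).$$
The supremum is over all random games that satisfy Assumptions 1–2, are measurably parametrized by a standard Borel space, and are independent of the seeds.

For a given partition into clusters, $\mathcal L^*(T,\varepsilon)$ denotes the infimum of $\mathcal L$ over $\varepsilon$-accurate algorithms with $T$ plays. The infimum over the separated ones is $\mathcal L^*_{\rm sep}(T,\varepsilon)$.

## III. Masked Zero-Order Gradient Play

### A. Algorithm Discussion

Let $\alpha=\nu/L^2$ and $\theta=\sqrt{1-\nu^2/L^2}$. By Assumption 2, the map $G(z)=\mathcal P_\Omega\{z-\alpha F(z)\}$ is a $\theta$-contraction. Its fixed point is $x^*$.

To estimate $G(z)$ with a step $h\le1$, the agents play $z$ and then deviate one at a time by $h$ towards the midpoint of their intervals (upwards if $z_j=0$). The difference quotient of the deviating agent's cluster cost is within $Lh/2$ of $F_j(z)$. Hence $N+1$ feasible plays give an estimate $\hat G(z)$ with
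$$|\hat G(z)-G(z)|\le h.$$
Agent $j$ can compute the $j$th coordinate of $\hat G(z)$ herself. She needs only her turn and the cluster average of one scalar cost difference. We assume that this average is computed exactly, for example along a spanning tree of the cluster.

Let $\sigma_k=((1+\theta)/2)^k$, and let $\xi_k$ be independent standard Gaussian vectors. Starting from $\mu_0=0$, the states evolve as
$$\mu_{k+1}=\mathcal P_\Omega\{v_k+\sigma_k\xi_k\}. \tag{1}$$
The last state is played, and it is repeated if any budget is left. We use two choices of $v_k$.

*Fully distributed version.* Take $h=\sigma_k$ and $v_k=\hat G(\mu_k)$. Each agent draws her own coordinate of $\xi_k$. This algorithm is separated, and no agent observes the actions of others.

*Mediated version.* Fix $\rho\in(0,1]$ and take $h=\rho\sigma_k$. For each integer $l\ge0$ with $2^l\le1/\rho$, fix a $\rho4^l$-net of the ball of radius $2^l$ about the origin, with at most $(3/(\rho2^l))^N$ points. Let $\mathcal Z$ be the union of these nets and the origin. It has at most $3(3/\rho)^N$ points.

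The mediator computes the residual $e(z)=|z-\hat G(z)|$ at every point of $\mathcal Z_k=\mathcal P_\Omega\{\mu_k+\sigma_k\mathcal Z\}$, in a fixed order, and finds a minimizer $z_k$. It sets
$$v_k=\begin{cases}z_k,&\text{if } e(z_k)\le\frac{\theta(1-\theta)}2\,e(\mu_k),\\ \hat G(\mu_k),&\text{otherwise.}\end{cases}$$

### B. Leakage Estimation

**Lemma 1.** *Let Assumptions 1–2 hold and $\varepsilon\le1/e$. Both versions are $\varepsilon$-accurate after $O(K)$ iterations. The fully distributed version uses at most $CNK$ plays and has $\mathcal L\le CNK$. The mediated version uses at most $K(C/\rho)^N$ plays and has $\mathcal L\le CNK\rho^2$.*

*Proof.* The contraction property gives
$$(1-\theta)|z-x^*|-h\le e(z)\le2|z-x^*|+h. \tag{2}$$
Therefore, for either version and either choice of $v_k$,
$$|v_k-x^*|\le\theta|\mu_k-x^*|+Ch. \tag{3}$$
Put $D_k=|\mu_k-x^*|/\sigma_k$. We have $\mathbb E|\xi_k|^4\le3$, and $\sigma_k$ decays more slowly than $\theta^k$. Thus (1), (3) and Minkowski's inequality give $\mathbb ED_k^4\le C$. Markov's inequality yields the accuracy claim, and the numbers of plays follow.

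The plays are a function of the states that does not depend on the game. Compare the law of the states with that of the independent vectors $\mathcal P_\Omega\{x^*+\sigma_k\xi_k\}$, which depends on the game only through $x^*$. Conditional mutual information is at most the expected relative entropy to any such reference law. The chain rule and data processing give
$$\mathcal L\le\sup_\Gamma\frac N2\sum_k\frac{\mathbb E|v_k-x^*|^2}{\sigma_k^2}. \tag{4}$$
By (3), this is at most $CNK$.

In the mediated version, (2) also implies
$$|v_k-x^*|\le C\big(\operatorname{dist}(x^*,\mathcal Z_k)+h\big).$$
This is immediate if $v_k=z_k$. Otherwise it follows from $e(\mu_k)\le Ce(z_k)$ and (3).

Let $l\ge0$ be minimal with $2^l\ge D_k$. If $2^l\le1/\rho$, the $l$th net gives
$$\operatorname{dist}(x^*,\mathcal Z_k)\le\rho\sigma_k(1+4D_k^2).$$
If $2^l>1/\rho$, then $2\rho D_k>1$, and the point $\mu_k\in\mathcal Z_k$ gives the same bound. Hence every term of the sum in (4) is at most $C\rho^2$. ∎

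## IV. Unavoidable Leakage

### A. A Random Game

In Sections IV-A and IV-B, we fix $N\ge3$, $T\ge K$, and an $\varepsilon$-accurate algorithm with leakage $\mathcal L$.

Let $w$ be the probability density on $\mathbb R$ proportional to $(1-u^2)_+^{12}$, and let $S=w'/w$. Then $\sqrt w$ is Lipschitz, $\int Sw=0$ and $\int|S|^{10}w<\infty$. We apply $S$ to vectors coordinatewise. Let $\zeta,u_0,u_1,\dots\in\mathbb R^N$ have all their coordinates independent with density $w$. Define
$$r_m=8^{-m-1}(K/T)^{1/N},\qquad c_0=\zeta/2,\qquad c_{m+1}=c_m+r_mu_m,\qquad X=\lim_m c_m.$$
Then $X$ lies in the interior of $\Omega$, and $|X-c_m|\le2r_m$.

Fix a smooth function $\chi$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. For a constant $A\ge3$, let
$$J(x)=\frac12\|x-c_0\|^2-\sum_{m\ge0}r_m\langle u_m,x-c_m\rangle\,\chi\Big(\frac{|x-c_m|}{Ar_m}\Big).$$
Let $J^{(m)}$ be the same function with only the terms of index less than $m$.

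The Hessian of the $m$th term has operator norm at most $C/A$. It is supported on the shell $Ar_m/2\le|x-c_m|\le Ar_m$. The support of the next term lies strictly inside the inner sphere of this shell, so the shells are disjoint.

Fix an absolute $A$ so large that every $J^{(m)}$ has its Hessian eigenvalues in $[1/2,3/2]$. The gradients of $J^{(m)}$ converge uniformly, and $\nabla J^{(m)}(X)=X-c_m\to0$. Giving every agent the cost $2\nu J$ therefore defines a game that satisfies Assumptions 1–2 and has equilibrium $X$, for any partition into clusters. With $A'=A+2$,
$$J(x)=J^{(m)}(x)\quad\text{whenever }|x-X|>A'r_m. \tag{5}$$

### B. Estimations of the Observer's Posterior

Let $d_t(x)=\min_{1\le t'<t}|x-y_{t'}|$, with $d_0=d_1=\infty$. Lemma 2 shows that, if the leakage is small, the posterior density of $X$ is nearly flat on the scale $d_t(X)$. Lemma 3 shows that this density must become steep while $d_t(X)$ is still relatively large.

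**Lemma 2.** *Almost surely, for $0\le t\le T$, we have $d_t(X)>0$, and $X$ has a conditional density $\pi_t$ given $Y_t$ that is continuously differentiable on $\{d_t>0\}$. Put*
$$s_t(x)=\max_{0\le t'\le t}\|\nabla\ln\pi_{t'}(x)\|_1,$$
*where a term with $\pi_{t'}(x)=0$ counts as zero. There are random variables $H_m,B_m\ge0$ such that*
$$r_ms_t(X)\le H_mB_m\quad\text{whenever }d_t(X)>A'r_m, \tag{6}$$
$$\sum_m\mathbb EH_m^2\le C(\mathcal L+Nr_0^2),\qquad \mathbb EB_m^{10}\le CN^5. \tag{7}$$

*Proof. Step 1: the density.* Run the algorithm with the same seed on $2\nu J^{(m)}$, and call its plays $Y_t^{(m)}$. By (5) and induction on time, $Y_t=Y_t^{(m)}$ as soon as either sequence satisfies $d_t(X)>A'r_m$.

The vector $u_m$ is independent of $(X-r_mu_m,Y_t^{(m)})$. Hence the conditional law of $X$ given $Y_t^{(m)}$ is a convolution with the density of $r_mu_m$, and it has a continuously differentiable density. Differentiating the convolution, as in [16], shows that its logarithmic gradient at $X$ equals $r_m^{-1}\mathbb E\{S(u_m)\mid X,Y_t^{(m)}\}$.

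Take a measure dominating the laws of $Y_t$ and of all $Y_t^{(m)}$. With respect to its product with Lebesgue measure, the density of $(X,Y_t^{(m)})$ is also a density of $(X,Y_t)$ on the set $\{d_t(x)>A'r_m\}$. For almost every sequence of plays, these densities agree on overlaps by continuity. They thus define a continuously differentiable density on $\{d_t>0\}$.

It follows that $\mathbb P\{y_t=X,\ d_t(X)>0\}=0$. By induction, $d_t(X)>0$ almost surely. Normalizing in $x$ gives $\pi_t$, and
$$r_m\nabla\ln\pi_t(X)=\mathbb E\{S(u_m)\mid X,Y_t\}\quad\text{on }\{d_t(X)>A'r_m\}. \tag{8}$$

*Step 2: information about $u=(u_0,u_1,\dots)$.* Given $u$, each coordinate of $2X$ has density $w_b=w(\cdot-b)$ for a shift $b$ of absolute value at most $r=4r_0\le1/2$. Since $\sqrt w$ is Lipschitz, $|w_b-w|\le Cr(\sqrt w+r)$. Let $\bar w=(w+r^2)/(1+4r^2)$ on $[-2,2]$. The inequality $\ln v\le v-1$ gives
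$$\mathrm{KL}(w_b\,\|\,\bar w)\le\int_{-2}^2\frac{(w_b-w-r^2)^2}{w+r^2}\le Cr^2.$$
Hence $I(u;X)\le CNr_0^2$. The coordinates $u_{mj}$ are independent, so
$$\sum_{m,j}I(u_{mj};X,Y_T)\le I(u;X)+I(u;Y_T\mid X)\le CNr_0^2+\mathcal L. \tag{9}$$

*Step 3: the bounds.* Let $h_{mj}^2$ be the squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2$ between the law of $u_{mj}$ and its conditional law given $(X,Y_T)$. It is at most the relative entropy of the conditional law with respect to the unconditional one. Put
$$b_{mj}^2=2\mathbb E\{S(u_{mj})^2\mid X,Y_T\}+2\mathbb ES(u_{mj})^2.$$
Since $\mathbb ES(u_{mj})=0$, the Cauchy–Schwarz inequality gives $|\mathbb E\{S(u_{mj})\mid X,Y_T\}|\le h_{mj}b_{mj}$.

Let $h_m^2=\sum_jh_{mj}^2$ and $b_m^2=\sum_jb_{mj}^2$. By (9), $\sum_m\mathbb Eh_m^2\le CNr_0^2+\mathcal L$. By Jensen's inequality, $\mathbb Eb_m^{10}\le CN^5$. Define
$$H_m=\max_t\mathbb E\{h_m^{4/3}\mid X,Y_t\}^{3/4},\qquad B_m=\max_t\mathbb E\{b_m^4\mid X,Y_t\}^{1/4}.$$
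Hölder's inequality gives
$$\|\mathbb E\{S(u_m)\mid X,Y_t\}\|_1\le\mathbb E\{h_mb_m\mid X,Y_t\}\le H_mB_m.$$
As $d_t$ is non-increasing in $t$, (8) now implies (6). Doob's maximal inequality in $L^{3/2}$ and $L^{5/2}$ gives (7). ∎

Let $R_k=8^{-k}$, $\delta_0=e^{-8}/40$ and $\mathcal K=\{k\ge1:\delta_0R_k\ge\varepsilon\}$. For small $\varepsilon$, the set $\mathcal K$ has between $K/3$ and $K$ elements.

**Lemma 3.** *There are random times $\tau_k\le T$, $k\in\mathcal K$, such that*
$$R_k\,\mathbb Es_{\tau_k}(X)\ge N/40, \tag{10}$$
$$\sum_{k\in\mathcal K}\mathbb P\{d_{\tau_k}(X)\le\delta R_k\}\le T(C\delta)^N\quad\text{for all }\delta>0. \tag{11}$$

*Proof. Step 1: stopping times.* Fix $k\in\mathcal K$, and write $R=R_k$ and $a=e^{8N}$. Let $Q$ be the cube of the grid $R\mathbb Z^N$ that contains $X$. Its diameter is $R$. Let $\lambda$ be the uniform probability measure on $Q$.

Given $(Q,Y_t)$, the density of $X$ with respect to $\lambda$ is
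$$f_t=R^N\pi_t\Big/\int_Q\pi_t.$$
It satisfies $\|\nabla f_t\|_1\le f_ts_t$. Put $f_t^*=\max_{t'\le t}f_{t'}$ and $f^*_{-1}=0$. For $t\ge1$, the volume bound for balls gives
$$\mathbb P\{f_t(X)\le2a,\ |X-y_t|\le\delta_0R\mid Q,Y_t\}\le2a(5\delta_0)^N\le1/4. \tag{12}$$

We define three stopping times, viewed as functions of a point $x\in Q$ and of the plays:

- $\tau'$ is the first $t$ with $f_t(x)>2a$, or $\infty$ if there is none;
- $\tau''$ is the first $t$ with $\mathbb P\{f_t^*(X)>2a\mid Q,Y_t\}\ge1/2$, or $T$ if there is none;
- $\tau$ is the minimum of $\tau''$ and the first $t$ with $f_t(x)>3a$.

The time $\tau''$ depends on $x$ only through $Q$. Under $\mathbb P$ and $\mathbb E$, functions of $x$ are evaluated at $X$. We set $\tau_k=\tau$.

Accuracy and (12) with $t=T$ give $\mathbb P\{\tau'\le T\}\ge1/2$. Hence
$$\mathbb P\{\tau'\le\tau''\}\ge\tfrac12\mathbb P\{\tau''<T\}+\mathbb P\{\tau''=T,\ \tau'\le T\}\ge1/4. \tag{13}$$

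Write $\tilde{\mathbb E}\{\cdot\}=\mathbb E\int_Q(\cdot)\,d\lambda$, and let $\tilde{\mathbb P}$ be the corresponding probability. Consider any stopping time $\eta$ for the filtration generated by $(x,Y_t)$, and any $\Phi\ge0$ determined at time $\eta$. Summing over the values of $\eta$ gives
$$\tilde{\mathbb E}\{f_\eta\Phi;\ \eta\le T\}=\mathbb E\{\Phi;\ \eta\le T\}. \tag{14}$$

*Step 2: a test function.* On $Q$, define
$$g=\Big(\max_{t\le\tau''}f_t\cdot\min\{1,(3-f^*_{t-1}/a)_+\}-a\Big)_+.$$
This function is locally Lipschitz outside the finite set of plays.

At almost every point where $g>0$, its gradient is that of a maximizing term. The index $t$ of this term satisfies $f_t>a$ and $f_{t-1}^*<3a$. Thus $t\le\tau$ and $\|\nabla g\|_1\le4f_ts_t$. If $t<\tau$, then also $f_t\le3a$. Therefore, almost everywhere,
$$\|\nabla g\|_1\le4f_\tau s_\tau+12aW,\qquad W=\max\{s_t:t\le\tau,\ f_t>a\},$$
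where the maximum of the empty set is zero.

For $v>0$, apply (14) to the first $t\le\tau$ with $f_t>a$ and $s_t>v$. This gives $a\tilde{\mathbb P}\{W>v\}\le\mathbb P\{s_\tau>v\}$. Integrating over $v$, and applying (14) at $\tau$ to the first term, we obtain
$$\tilde{\mathbb E}\|\nabla g\|_1\le16\,\mathbb Es_\tau. \tag{15}$$

*Step 3: $g$ has substantial mass on a small set.* Let
$$Z=\int_Qf_{\tau'}\mathbf 1\{\tau'\le\tau''\}\,d\lambda=\sum_tZ_t,\qquad Z_t=\mathbb P\{\tau'=t\le\tau''\mid Q,Y_t\}.$$
On $\{\tau'\le\tau''\}$ we have $g\ge f_{\tau'}-a\ge f_{\tau'}/2$. Thus $\int g\,d\lambda\ge Z/2$.

By (13), $1/4\le\mathbb EZ\le1$. Moreover, $\mathbb E\{\sum_{t'\ge t}Z_{t'}\mid Q,Y_t\}\le1$, so
$$\mathbb EZ^2\le2\,\mathbb E\sum_tZ_t\sum_{t'\ge t}Z_{t'}\le2.$$

Let $V=\lambda\{g>0\}$. Applying (14) to the first $t$ with $f_t>a$ gives $\mathbb EV\le1/a$. Hence $\mathbb P\{V>e^{-4N}\}\le e^{-4N}$. By the Cauchy–Schwarz inequality,
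$$\mathbb E\{Z;\ V\le e^{-4N}\}\ge\tfrac14-\sqrt2\,e^{-2N}\ge\tfrac15. \tag{16}$$

*Step 4: isoperimetry.* We claim that, when $V>0$,
$$\ln(1/V)\int g\,d\lambda\le R\int\|\nabla g\|_1\,d\lambda. \tag{17}$$
By truncation, we may assume that $g$ is bounded. Let $\operatorname{Ent}(g)=\int g\ln(g/\bar g)\,d\lambda$, where $\bar g$ is the mean of $g$. By Jensen's inequality, the left side of (17) is at most $\operatorname{Ent}(g)$.

Under a product measure, entropy is at most the sum over the coordinates of the expected one-dimensional entropies [15, Ch. 4]. Almost every axis-parallel segment avoids the plays. On such a segment, with $\bar g$ now the mean along it, the entropy is at most
$$\bar g\ln(\max g/\bar g)\le\max g-\bar g.$$
This is at most $R$ times the mean absolute derivative along the segment, which proves (17).

Combining (15)–(17) gives $16R\,\mathbb Es_\tau\ge4N\cdot\frac12\cdot\frac15$. This is (10).

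*Step 5: gaps between the plays.* Let $\delta\le1$ and $t\ge1$. Let $\mathcal E$ be the event that $t<\tau''$ and $\operatorname{dist}(y_t,Q)\le R$. It is determined by $(Q,Y_t)$. Since $t<\tau$ implies $f_t(X)\le3a$,
$$\mathbb P\{t<\tau,\ |X-y_t|\le\delta R\}\le3a(5\delta)^N\,\mathbb P(\mathcal E).$$
On $\mathcal E$, the conditional probability of $f_t(X)\le2a$ given $(Q,Y_t)$ exceeds $1/2$. By (12), the conditional probability of $\delta_0R<|X-y_t|\le2R$ is then at least $1/4$. Consequently,
$$\mathbb P\{t<\tau_k,\ |X-y_t|\le\delta R_k\}\le12a(5\delta)^N\,\mathbb P\{\delta_0R_k<|X-y_t|\le2R_k\}.$$
Each number belongs to a bounded number of the intervals $(\delta_0R_k,2R_k]$. Summing over $k$ and $t$ gives (11). For $\delta>1$, (11) holds because $\mathcal K$ has at most $K\le T$ elements. ∎

### C. Main Result

**Theorem 1.** *Let Assumptions 1–2 hold. There are absolute constants $c,\varepsilon_0>0$, and a constant $C$ depending only on $L/\nu$, with the following property. For every $N\ge3$, every partition into clusters, every $\varepsilon\le\varepsilon_0$ and every $T\ge CNK$, where $K=\ln(1/\varepsilon)$,*
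$$c\,NK\Big(\frac KT\Big)^{2/N}\le\mathcal L^*(T,\varepsilon)\le C\,NK\Big(\frac KT\Big)^{2/N}.$$
*The lower bound holds for every $\varepsilon$-accurate algorithm with $T\ge K$ plays.*

*Proof.* Let $C_1$ be the constant in the number of plays of the mediated version in Lemma 1. If $T/K\ge C_1^N$, use that version with $\rho=C_1(K/T)^{1/N}$. Otherwise $(K/T)^{2/N}\ge C_1^{-2}$, and the fully distributed version suffices. This proves the upper bound.

For the lower bound, let $m(k)$ be the least $m\ge0$ with $d_{\tau_k}(X)>A'r_m$. All sums over $k$ below run over $\mathcal K$. By (10) and (6),
$$cNK\le\mathbb E\sum_mH_mB_m\sum_{k:\,m(k)=m}\frac{R_k}{r_m}.$$
Since $R_k$ is geometric, $(\sum R_k)^2\le2\sum R_k^2$ over any set of indices. The Cauchy–Schwarz inequality and (7) give
$$cN^2K^2\le(\mathcal L+Nr_0^2)\,\Sigma,\qquad \Sigma=\sum_k\mathbb E\Big\{\frac{R_k^2}{r_{m(k)}^2}B_{m(k)}^2\Big\}. \tag{18}$$

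For $l\in\mathbb Z$, put $P_{kl}=\mathbb P\{m(k)=k+l\}$. If $l\ge0$, the event $m(k)=k+l$ implies $d_{\tau_k}(X)\le8A'r_08^{-l}R_k$. We use (11) and $Tr_0^N\le K$ for these $l$, and the trivial bound for the others. This gives
$$\sum_kP_{kl}\le K\min\{1,C8^{-l}\}^N.$$
By Hölder's inequality and (7),
$$\mathbb E\{B_{m(k)}^2;\ m(k)=k+l\}\le CNP_{kl}^{4/5}.$$
Also, $\sum_kP_{kl}^{4/5}\le K^{1/5}(\sum_kP_{kl})^{4/5}$. Since $R_k/r_{k+l}=8^l/r_0$, we conclude that
$$\Sigma\le\frac{CNK}{r_0^2}\sum_{l\in\mathbb Z}8^{2l}\min\{1,C8^{-l}\}^{4N/5}\le\frac{CNK}{r_0^2}.$$
The series is bounded uniformly in $N$ because $4N/5\ge12/5>2$.

Now (18) yields $\mathcal L\ge(cK-1)Nr_0^2$. Since $r_0=(K/T)^{1/N}/8$, the claim follows for sufficiently small $\varepsilon_0$. ∎

**Remark 1.** *The lower bound uses the oracle only through (5), so it remains valid if each play also returns gradients. Moreover, suppose that the laws of the plays in any two games with the same equilibrium have relative entropy at most $b$. This holds, for example, under $b$-differential privacy for all such pairs. Then $\mathcal L\le b$ by convexity, so the lower bound applies to $b$.*

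**Remark 2.** *The observer can be a rival cluster that sees only its own costs. Add a cluster of $N$ agents with actions $x'_j$ and costs $N\nu((x_j')^2/2+x_j)$. These agents recover every play of the original agents from their own actions and cost values. An $\varepsilon$-accurate algorithm for the enlarged game induces a $\sqrt2\varepsilon$-accurate one for the original game, to which Theorem 1 applies.*

### D. Clusters without a Private Channel

A mediator can trade plays for privacy. The next theorem shows that separated clusters cannot do so, beyond a constant factor.

**Theorem 2.** *Let Assumptions 1–2 hold, and let no cluster contain more than $2N/3$ agents. There are absolute constants $c,\varepsilon_0>0$, and a constant $C$ depending only on $L/\nu$, such that*
$$c\,NK\le\mathcal L^*_{\rm sep}(T,\varepsilon)\le C\,NK$$
*for all $\varepsilon\le\varepsilon_0$ and $T\ge CNK$. The lower bound holds for every $\varepsilon$-accurate separated algorithm, with any finite number of plays.*

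*Proof.* The upper bound is given by Lemma 1. We prove the lower bound.

*Step 1: best-response curves.* Consider the following points in the $(x,x')$-plane:
$$P_0=(0,0),\quad P_1=\tfrac14(-3,1),\quad P_2=\tfrac14(-1,-3),\quad P_3=\tfrac14(3,-1),\quad P_4=\tfrac14(1,3).$$
Their indices are the entries of the matrix
$$O=\begin{pmatrix}1&1&2\\4&0&2\\4&3&3\end{pmatrix}.$$

For each word $\mathbf a$ over $\{1,2,3\}$, we define a function $\phi_{\mathbf a}:[-1,1]\to[-1,1]$, starting from zero for the empty word. Given a letter $a$, for each point $(z,z')$ whose index occurs in row $a$ of $O$, set
$$\phi_{a\mathbf a}(x')=z+\tfrac1{20}\phi_{\mathbf a}\big(20(x'-z')\big)\quad\text{for }x'\in[z'-\tfrac1{20},z'+\tfrac1{20}].$$
Interpolate linearly between these intervals, and extend by constants beyond them.

Order the points of a row by $x'$. Consecutive points differ by $(1/2,1)$ or $(1/4,3/4)$ in absolute value. The interpolating slopes are therefore at most $0.6/0.9=2/3$ in absolute value. By induction, every $\phi_{\mathbf a}$ is $2/3$-Lipschitz. Define $\psi_{\mathbf b}(x)$ in the same way from the columns of $O$, with the two coordinates exchanged. These functions are also $2/3$-Lipschitz.

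For words $\mathbf a,\mathbf b$ of length $D$, induction shows that the equations $x=\phi_{\mathbf a}(x')$ and $x'=\psi_{\mathbf b}(x)$ are solved by
$$(x,x')=\sum_{k=1}^D20^{1-k}P_{O(a_k,b_k)}. \tag{19}$$
Distinct strings of entries $O(a_k,b_k)$ give points at Euclidean distance at least $(3/4-1/10)20^{1-D}=13\cdot20^{-D}$.

*Step 2: the game.* Divide the clusters into two groups with at least $N/3$ agents each. This is possible: take one cluster of at least that size if there is one, and otherwise add clusters until that size is reached. Form $M=\lceil N/3\rceil$ disjoint pairs, each with one agent from each group.

Let $D=\lfloor\log_{20}(1/(10\varepsilon))\rfloor$. Give each pair independent uniform words $\mathbf a,\mathbf b$ of length $D$. Its two agents, with actions $x$ and $x'$, receive the costs
$$x^2/2-x\,\phi_{\mathbf a}(x'),\qquad (x')^2/2-x'\,\psi_{\mathbf b}(x).$$
Every unpaired agent receives half the square of her action. Multiply each local cost by $3\nu$ times the size of its cluster.

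Then $F/(3\nu)$ is the identity minus a $2/3$-Lipschitz map, so Assumptions 1–2 hold. The equilibrium of each pair is given by (19).

Index the $MD$ letter positions by $e$, and put $o_e=O(a_e,b_e)$. Knowing $x^*$ is equivalent to knowing $o=(o_e)_e$. Given $o$, the letter pairs $(a_e,b_e)$ are independent. Hence
$$\mathcal L\ge\sum_eI(a_e,b_e;Y_T\mid o). \tag{20}$$

If $|y_T-x^*|\le\varepsilon$, at most $N\varepsilon^220^{2D}\le0.03M$ pairs have Euclidean error above $20^{-D}$. Decode each pair to the nearest point of the form (19), and let $\beta_e$ be the probability that $o_e$ is decoded correctly. The average of the $\beta_e$ is at least $0.75\cdot0.97>0.7$. By (20), it remains to prove
$$I(a_e,b_e;Y_T\mid o)\ge c(\beta_e-1/2). \tag{21}$$

*Step 3: one letter.* Condition on all entries of $o$ other than $o_e$. The level sets of $O$ are product sets. Thus the data of the two groups, namely their words and seeds, remain independent, and $(a_e,b_e)$ remains uniform.

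Reveal each play in two steps, one group at a time. Each revealed part is a function of that group's data and the earlier plays. Therefore the data of the two groups stay conditionally independent. The posterior of $(a_e,b_e)$ is a product $p\otimes q$, where $p$ and $q$ are martingales and only one of them changes at each step.

Let
$$\gamma(u,v)=u\ln\frac{2u}{u+v}+v\ln\frac{2v}{u+v}.$$
This function is continuous, convex and non-negative, and it vanishes only if $u=v$. Reading off the level sets of $O$, the conditional information in (21) is the expected final value of
$$\ell(p,q)=p_1\gamma(q_1,q_2)+q_3\gamma(p_1,p_2)+p_3\gamma(q_2,q_3)+q_1\gamma(p_2,p_3).$$
The function $\ell$ is convex in $p$ and in $q$ separately, so its values form a non-negative submartingale.

Stop at the first step at which an entry of $p$ or $q$ differs from $1/3$ by at least $1/12$. Suppose this entry belongs to $p$. All entries of $q$ are then still at least $1/4$. By compactness,
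$$\ell(p,q)\ge\tfrac14\big(\gamma(p_1,p_2)+\gamma(p_2,p_3)\big)\ge c.$$
The case of $q$ is symmetric. By optional stopping, the information in (21) is at least $c$ times the probability of stopping.

Each value of $O$ occurs within a single row or a single column. If the process never stops, every value of $o_e$ therefore has final posterior probability below $5/12$. Thus $\beta_e$ is at most $1/2$ plus the probability of stopping. This proves (21). ∎

**Remark 3.** *Both theorems are worst-case statements for games with a Lipschitz pseudo-gradient, and the observer has unlimited computing power. Smaller classes can behave differently. If the costs are known to be quadratic, a mediator can identify them from $O(N^2)$ fixed plays and then play $x^*$, with zero leakage.*

## V. Conclusion

We determined, up to factors depending on the condition number, how much zero-order equilibrium seeking must reveal beyond the equilibrium in strongly monotone n-cluster games. For at least three agents, a mediator reduces the leakage $N\ln(1/\varepsilon)$ only by a factor of order $(\ln(1/\varepsilon)/T)^{2/N}$. For separated clusters, none holding more than two thirds of the agents, masked fully distributed gradient play is already order-optimal. The mediated case with two agents, the sharp dependence on $L/\nu$, and classes of smoother costs remain open.
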